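# A short consistency proof for gradient learning in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient learning can select variables in both components of a partially linear model (PLM) without requiring additivity. Yang, Fang, Wang and Shao (2017) stated a convergence rate and selection consistency for this method, with a proof based on empirical process theory and an external comparison theorem. We replace that machinery by one variance calculation and one volume estimate. The rate for the linear coefficients and selection consistency follow as stated. The stated rate for the gradients follows outside a set of vanishing probability, and on the whole support for regular designs. For the Gaussian kernel we obtain a faster, uniform rate with no added condition on the design. Some qualification is unavoidable: we give a kernel and a design satisfying all the original assumptions for which the gradient estimator is inconsistent.

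**Keywords and phrases:** PLM, gradient learning, group Lasso, selection consistency, reproducing kernel Hilbert space, U-statistic.

## 1. Introduction

A partially linear model (PLM) describes some predictors by regression coefficients and the others by an unknown smooth function. In either component, a predictor has no effect when the corresponding partial derivative vanishes. Yang et al. [9] therefore estimate the derivatives directly in a reproducing kernel Hilbert space (RKHS), with adaptive lasso and group-lasso penalties. Their Theorem 3.1 states a convergence rate, and their Theorem 3.2 states selection consistency.

Gradient learning originates with Mukherjee and Zhou [7]; see also [6]. Their analysis compares empirical and population operators and uses the closed form of the ridge solution. A sparse penalty admits no such formula, so Ye and Xie [11] turned to a decomposition into sample and approximation errors. Yang et al. [10] studied selection consistency for a fully nonparametric version, and He et al. [4] studied a different estimator that thresholds the derivatives of a kernel regression fit. The only earlier proof we know for the PLM estimator is that of [9]. It uses five lemmas, McDiarmid's inequality, Rademacher complexities, a truncation argument from [10], and Theorem 5 of [11].

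In this paper, we observe that the operator viewpoint of [7] needs only a quadratic loss, and no formula for the minimizer. The sampling error is then carried by two Hilbert-space-valued averages, and Chebyshev's inequality controls both. A direct lower bound on the population loss completes the proof. No result of [9], [10] or [11] is used.

One assertion of [9] cannot be proved as printed, because it is false. If the kernel and the design are both arbitrary, the gradient estimator need not converge in mean. We prove its stated rate when the design is regular, when the kernel is Gaussian, or when the estimator is bounded in probability, a property that [9] uses without justification. The other assertions of the two theorems need none of these conditions.

Several ingredients are classical. The variance calculation is Hoeffding's [5]. Lower bounds on local moment matrices are standard in local polynomial regression [1]. False selections are excluded by a first-order condition, as in [12] and [9]. For the Gaussian kernel we use the expansion in [8] and the idea of extrapolation by truncated polynomials [2, 3].

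Section 2 recalls the estimator, and Section 3 states the theorems. Section 4 gives the counterexample, and Section 5 summarizes. All proofs are in the Appendix.

## 2. Method

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$, where $x=(z,w)\in\mathbb R^p\times\mathbb R^q$ and
$$y=z^T\beta^*+f^*(w)+\epsilon,\qquad E(\epsilon\mid x)=0,\quad E\epsilon^2<\infty. \tag{2.1}$$
The dimension $d=p+q$ is fixed. Write $\rho$ for the law of $x$, and $\mathcal X$ and $\mathcal W$ for the supports of $x$ and $w$. Put $g^*=\nabla f^*$, and let $|\cdot|$ be the Euclidean norm.

The kernel $K$ is fixed, continuous and positive semidefinite. Both $K$ and the twice differentiable function $f^*$ are defined on a convex or open set containing $\mathcal W$, and each $g_l^*$ belongs to the RKHS of $K$ there. These are the usual conventions. They are implicit in [9], whose proof uses Taylor's formula and the norms $\|g_l^*\|_K$. We restrict functions to $\mathcal W$ and denote the resulting RKHS by $\mathcal H_K$.

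The parameter $\theta=(\beta,g)$ lies in the Hilbert space $\mathbb H=\mathbb R^p\times\mathcal H_K^q$, with norm $\|\cdot\|$. Its blocks $\theta_1,\dots,\theta_d$ are the $p$ coefficients and the $q$ functions. We also regard it as the map $\theta(x)=(\beta,g(w))\in\mathbb R^d$. The estimator $\hat\theta=(\hat\beta,\hat g)$ of [9] is any measurable minimizer of $\mathcal E_n+J$, where
$$\mathcal E_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}e^{-|x_i-x_j|^2/\tau^2}\big\{y_i-y_j-\theta(x_i)^T(x_i-x_j)\big\}^2,\qquad J(\theta)=\lambda\sum_{l=1}^d\pi_l\|\theta_l\|. \tag{2.2}$$
The positive weights $\pi_l$ may depend on the data. Throughout, the tuning is that of the two theorems in [9]:
$$\lambda=n^{-1/8},\qquad \tau=n^{-\frac1{16(d+3)}},\qquad\text{so that}\quad\lambda=\tau^{2d+6}. \tag{2.3}$$
With $\theta^*=(\beta^*,g^*)$, the true and selected sets are $\mathcal S^*=\{l:\theta_l^*\ne0\}$ and $\hat{\mathcal S}=\{l:\hat\theta_l\ne0\}$.

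## 3. Asymptotic theory

We use the assumptions of [9] in the following form.

**Assumption A1.** The Hessian of $f^*$ is bounded. The support $\mathcal X$ is compact and non-degenerate, in the sense that $\rho\{x:\operatorname{dist}(x,\partial\mathcal X)<t\}\le c_1t$ for all $t>0$.

**Assumption A2.** The law $\rho$ has a density $\varphi$, taken to be zero outside $\mathcal X$, with $|\varphi(x)-\varphi(x')|\le c_2|x-x'|$ for $x,x'\in\mathcal X$.

**Assumption A3.** There are constants $0<c_3\le c_4$ such that, with probability tending to one, $c_3\le\pi_l\le c_4$ for $l\in\mathcal S^*$. For $l\notin\mathcal S^*$, $\lambda\pi_l\to\infty$ in probability.

In [9], non-degeneracy is left undefined and the boundary bound in A1 is recorded as a consequence of the assumptions. A remark in the Appendix shows that most of our results do not need that bound. Our A3 is weaker than the original, which requires $n^{-3/2}\lambda\pi_l\to\infty$ for noninformative variables in the nonlinear component.

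Fix a constant $A\ge3$, write $B(x,\tau)$ for the open ball, and define the nonrandom set
$$G_n=\Big\{x\in\mathcal X:\ \sup_{B(x,\tau)}\varphi\le A\,\frac{\rho(B(x,\tau))}{\operatorname{vol}B(x,\tau)}\Big\}. \tag{3.1}$$
Call the design *regular* if $A$ can be chosen so that $G_n=\mathcal X$ for all large $n$. This holds under the strong density assumption of [1], for example when $\mathcal X$ is convex and $\varphi$ is positive on it.

**Theorem 3.1.** *Suppose that Assumptions A1–A3 and (2.3) hold. Then $\rho(G_n^c)=O(\tau)$, and*
$$|\hat\beta-\beta^*|=O_p(\tau),\qquad \int_{G_n}|\hat g-g^*|\,d\rho=O_p(\tau).$$
*If the design is regular, or if $\sup_{\mathcal W}|\hat g|=O_p(1)$, then*
$$\int|\hat g-g^*|\,d\rho=O_p(\tau)=O_p\big(n^{-\frac1{16(p+q+3)}}\big). \tag{3.2}$$
*For a regular design with $\inf_{\mathcal X}\varphi>0$, the same rate holds in $L^2(\rho)$.*

The integral in (3.2) is the quantity that the proof in [9] denotes by $\|\hat g-g^*\|_2$. That paper treats a bound $J(\hat\theta)\le M_0$ as a constant bound on $\sum_l\|\hat g_l\|_K$, explicitly so in the proof of its Theorem 3.2. This drops a factor $1/\lambda$. If that step is granted, then $\sup_{\mathcal W}|\hat g|=O_p(1)$, and Theorem 3.1 gives the entire original statement. Selection consistency does not depend on the step.

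**Theorem 3.2.** *Suppose that Assumptions A1–A3 and (2.3) hold. Then $\operatorname{Prob}(\hat{\mathcal S}=\mathcal S^*)\to1$.*

All the numerical work in [9] uses Gaussian kernels. For these, neither of the conditions preceding (3.2) has to be assumed.

**Theorem 3.3.** *Suppose that Assumptions A1–A3 and (2.3) hold, and let $K(w,w')=e^{-|w-w'|^2/2s^2}$ for a fixed $s>0$. Then, for every $\eta\in(0,1]$,*
$$\sup_{\mathcal W}|\hat g-g^*|=O_p(\tau^{2-\eta}).$$

Taking $\eta=1$ gives the rate stated in [9] in every $L^r(\rho)$, $1\le r\le\infty$.

## 4. A counterexample

We now show that A1–A3 alone do not imply (3.2). The local linear fit is biased near the boundary. The kernel below ties that bias to a very large value on a narrow bump of the density, where the loss is almost insensitive to the gradient.

**Example 1.** Let $p=6$ and $q=1$. Put $T(u)=\max(1-|u|,0)$ and $t_k=2^{-4^k}$ for $k\ge1$. On $[0,1]$, define
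$$\chi_k(w)=T\Big(\frac{w-t_k}{t_k^3}\Big),\qquad \psi_k(w)=T\Big(\frac{1-w}{t_k}-2\Big),\qquad u_k=t_k\psi_k+t_k^{-6}\chi_k.$$
Let $z$ be uniform on $[0,1]^6$. Independently, let $w$ have density
$$\nu(w)\propto e^{-1/w}+\sum_kt_k^3\chi_k(w),\qquad 0<w\le1.$$
Take $f^*(w)=-(1-w)^2$ and
$$K(w,w')=(1-w)(1-w')+\sum_kt_k^{14}u_k(w)u_k(w').$$
The vector $\beta^*$, the noise and the weights are arbitrary, subject to (2.1) and A3.

The functions $\chi_k,\psi_k$ have pairwise disjoint supports. Thus the density is Lipschitz, the support is the unit cube, and A1 and A2 hold. The series for $K$ converges uniformly, so $K$ is continuous. Also $g^*=2(1-w)\in\mathcal H_K$.

**Proposition 4.1.** *In Example 1 there is $c>0$ such that, along the sample sizes $n_k=t_k^{-160}$,*
$$\operatorname{Prob}\Big(\int|\hat g-g^*|\,d\rho\ge c\Big)\to1.$$

## 5. Summary

The consistency theory of this estimator rests on two facts. Its loss is quadratic in a bounded Hilbert-space feature, so second moments control the sampling error. Its population loss controls the gradient error wherever the density is locally comparable to its average. These facts give the rate for the linear component and exact selection for every kernel. On the rest of the support the gradient estimate depends on how the kernel extrapolates. The Gaussian kernel extrapolates stably, whereas a general continuous kernel need not.

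## Appendix: Technical proofs

Positive constants $c,C$ do not depend on $n$ and may change from line to line. For a function of two observations, $P_n$ denotes its average over ordered pairs $i\ne j$. Likewise, $P$ denotes its expectation over two independent observations $(x,y),(x',y')$, with any parameter held fixed. Put $\omega=e^{-|x-x'|^2/\tau^2}$ and
$$\Phi=\Big(z-z',\ \big((w^{(l)}-w'^{(l)})K(w,\cdot)\big)_{l\le q}\Big)\in\mathbb H.$$
Then $\|\Phi\|\le C$ and $\langle\theta,\Phi\rangle=\theta(x)^T(x-x')$. Hence $\mathcal E_n(\theta)=P_n\omega(y-y'-\langle\theta,\Phi\rangle)^2$. Let $\mathcal E$ be the same expression with $P$ in place of $P_n$.

Let $r=f^*(w)-f^*(w')-g^*(w)^T(w-w')$. Taylor's formula for nearby pairs, and boundedness for the others, give $|r|\le C|x-x'|^2$. Since $y-y'=\langle\theta^*,\Phi\rangle+r+\epsilon-\epsilon'$ and the noise is conditionally centered,
$$\mathcal E(\theta^*+h)-\mathcal E(\theta^*)=Q(h)-2L(h),\qquad Q(h)=P\omega\langle h,\Phi\rangle^2,\quad L(h)=P\omega r\langle h,\Phi\rangle. \tag{A.1}$$
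Because $\varphi$ is bounded, we also have
$$P\omega|x-x'|^4\le C\int_{\mathbb R^d}e^{-|u|^2/\tau^2}|u|^4\,du\le C\tau^{d+4}. \tag{A.2}$$

**Lemma 1.** *We have $\|\hat\theta\|=O_p(1/\lambda)$. For any possibly random $\theta_n$ with $\|\theta_n\|=O_p(1/\lambda)$,*
$$\mathcal E(\hat\theta)+J(\hat\theta)\le\mathcal E(\theta_n)+J(\theta_n)+O_p(n^{-1/4}).$$

*Proof of Lemma 1.* Comparison with $\theta=0$ and Markov's inequality give
$$\mathcal E_n(\hat\theta)+J(\hat\theta)\le\mathcal E_n(0)=O_p(1). \tag{A.3}$$
With probability tending to one, every weight is at least $c_3$. Then $J(\hat\theta)\ge c_3\lambda\|\hat\theta\|$, which proves the first claim.

Let $F$ be a Hilbert-space-valued function of two observations. Its values at disjoint pairs of indices are independent, and each ordered pair meets $4n-6$ ordered pairs. Expanding the square gives
$$E\|(P_n-P)F\|^2\le\frac{4n-6}{n(n-1)}P\|F\|^2\le\frac4nP\|F\|^2.$$
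Apply this to $F_1=\omega\,\Phi\otimes\Phi$, in the Hilbert–Schmidt norm, and to $F_2=2\omega(y-y')\Phi$. Both have second moments bounded uniformly in $n$, so $\|(P_n-P)F_j\|=O_p(n^{-1/2})$. For every $\theta$,
$$(\mathcal E_n-\mathcal E)(\theta)-(\mathcal E_n-\mathcal E)(0)=\big\langle\theta,[(P_n-P)F_1]\theta\big\rangle-\big\langle\theta,(P_n-P)F_2\big\rangle.$$
At both $\hat\theta$ and $\theta_n$, the right side is $O_p(n^{-1/2}\lambda^{-2})=O_p(n^{-1/4})$. The second claim follows because $\hat\theta$ minimizes $\mathcal E_n+J$. □

**Lemma 2.** *We have $\rho(G_n^c)=O(\tau)$, and for every $h\in\mathbb H$,*
$$Q(h)\ge c\tau^{d+2}\int_{G_n}|h(x)|^2\varphi(x)^2\,dx.$$

*Proof of Lemma 2.* Let $x\in\mathcal X$ and $B=B(x,\tau)$. If $\operatorname{dist}(x,\partial\mathcal X)\ge\tau$ and $\varphi(x)\ge2c_2\tau$, then $\varphi(x)/2\le\varphi\le3\varphi(x)/2$ on $B$, so $x\in G_n$. Hence $\rho(G_n^c)\le c_1\tau+2c_2\tau\operatorname{vol}\mathcal X$.

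Now fix $x\in G_n$ and a unit vector $v$. Choose $\delta>0$, depending only on $A$ and $d$, so that the slab $\{x'\in B:|v^T(x-x')|<\delta\tau\}$ has volume at most $\operatorname{vol}(B)/(2A)$. By (3.1), its probability is at most $\rho(B)/2$. Integrating over the rest of $B$, where $\omega\ge e^{-1}$, and using (3.1) again, we obtain
$$\int\omega\,\{v^T(x-x')\}^2\,d\rho(x')\ge\frac{\delta^2\tau^2}{2e}\rho(B)\ge c\tau^{d+2}\varphi(x).$$
Take $v$ parallel to $h(x)$, multiply by $|h(x)|^2$, and integrate over $G_n$ with respect to $\rho$. □

*Proof of Theorem 3.1.* Put $\hat h=\hat\theta-\theta^*$. By A3, $J(\theta^*)=O_p(\lambda)$. Thus Lemma 1 and (A.1) give
$$Q(\hat h)\le2L(\hat h)+O_p(\lambda). \tag{A.4}$$
By (A.2),
$$2L(h)\le\tfrac12Q(h)+2P\omega r^2\le\tfrac12Q(h)+C\tau^{d+4}.$$
Since $\lambda\le\tau^{d+4}$, it follows that $Q(\hat h)=O_p(\tau^{d+4})$. The Cauchy–Schwarz inequality and Lemma 2 yield
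$$\Big(\int_{G_n}|\hat h|\,d\rho\Big)^2\le\operatorname{vol}(\mathcal X)\int_{G_n}|\hat h|^2\varphi^2\,dx=O_p(\tau^2). \tag{A.5}$$
Now $|\hat h(x)|$ dominates both $|\hat\beta-\beta^*|$ and $|\hat g(w)-g^*(w)|$, and $\rho(G_n)\to1$. This proves the two unconditional rates.

The set $G_n^c$ contributes nothing to (3.2) for a regular design and large $n$. In any case it contributes at most $C\tau\sup_{\mathcal W}(|\hat g|+|g^*|)$. This proves (3.2) under either condition. If $G_n=\mathcal X$ and $\varphi$ is bounded below, the second integral in (A.5) gives the $L^2(\rho)$ rate. □

*Proof of Theorem 3.2.* Let $l\in\mathcal S^*$. The function $\theta_l^*$ is continuous and is nonzero somewhere on the support, so
$$\int_{G_n}|\theta_l^*|\,d\rho\to\int|\theta_l^*|\,d\rho>0.$$
If $\hat\theta_l=0$, the left side is at most $\int_{G_n}|\hat h|\,d\rho$. By (A.5), this event has probability tending to zero.

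Let $l\notin\mathcal S^*$, and let $v\in\mathbb H$ have $l$th block $\hat\theta_l$ and all other blocks zero. The function $t\mapsto(\mathcal E_n+J)(\hat\theta-tv)$ is differentiable and minimal at $t=0$. By the Cauchy–Schwarz inequality,
$$\lambda\pi_l\|v\|=2P_n\omega\,(y-y'-\langle\hat\theta,\Phi\rangle)\langle v,\Phi\rangle\le C\|v\|\,\mathcal E_n(\hat\theta)^{1/2}.$$
So $\hat\theta_l\ne0$ implies $\lambda\pi_l\le C\mathcal E_n(\hat\theta)^{1/2}$. By (A.3) and Assumption A3, this event also has probability tending to zero. A union bound over the $d$ variables finishes the proof. □

The remaining arguments concern the Gaussian kernel and the counterexample. Both use a standard description of an RKHS. If $K(w,w')=\sum_je_j(w)e_j(w')$, then $\mathcal H_K$ consists of the functions $\sum_ja_je_j$ with $a\in\ell^2$, and the norm is the least $\ell^2$ norm of such coefficients. We write $\|u\|_{\rm Lip}$ for the sum of the supremum norm and the Lipschitz constant of $u$ on $\mathcal W$.

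**Lemma 3.** *Let $K$ be Gaussian and let $I\subset\mathcal W$ be a cube. There is $C_0>1$ such that, for all $u\in\mathcal H_K$ and integers $m\ge1$,*
$$\|u\|_{\rm Lip}\le C_0^m\big(\|u\|_{L^2(I)}+\|u\|_K/\sqrt{m!}\big).$$

*Proof of Lemma 3.* Rescale so that $s=1$. Expanding $e^{w^Tw'}$ over multi-indices shows that $u=e^{-|w|^2/2}F$, where
$$F(w)=\sum_\alpha a_\alpha\frac{w^\alpha}{\sqrt{\alpha!}},\qquad\sum_\alpha a_\alpha^2=\|u\|_K^2.$$
Let $D\subset\mathbb C^q$ be the ball about the origin of radius $R=1+\max_{\mathcal W}|w|$. Cauchy's estimates give $\|u\|_{\rm Lip}\le C\sup_D|F|$. Let $F_m$ consist of the terms of degree less than $m$. By the Cauchy–Schwarz inequality,
$$\sup_D|F-F_m|\le\|u\|_K\Big(\sum_{k\ge m}\frac{R^{2k}}{k!}\Big)^{1/2}\le\frac{CR^m\|u\|_K}{\sqrt{m!}}.$$

Expand $F_m$ in the orthonormal product Legendre polynomials of $I$. At most $m^q$ of them occur. Each is bounded by $C^m$ on $D$, because the three-term recurrence bounds the $k$th Legendre polynomial at $\zeta\in\mathbb C$ by $(2|\zeta|+1)^k$. Therefore, with constants independent of $m$,
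$$\sup_D|F_m|\le C^m\|F_m\|_{L^2(I)}\le C^{m+1}\big(\|u\|_{L^2(I)}+\sup_D|F-F_m|\big).$$
The last two displays prove the lemma. □

*Proof of Theorem 3.3.* Let $r'$ be $r$ with the two observations exchanged. By symmetry,
$$2L(h)=P\omega\,\big\{(r-r')h(x)+r'(h(x)-h(x'))\big\}^T(x-x').$$
The difference
$$r-r'=2\{f^*(w)-f^*(w')\}-\{g^*(w)+g^*(w')\}^T(w-w')$$
is twice the error of the trapezoidal rule. Functions in the Gaussian RKHS are smooth, so $|r-r'|\le C|x-x'|^3$. Hence (A.2) gives
$$|L(h)|\le C\tau^{d+4}\|h\|_{\rm Lip}. \tag{A.6}$$

By A1, $\rho(\partial\mathcal X)=0$, so $\varphi$ is positive at an interior point of $\mathcal X$. On a small cube $I'\times I$ about that point, $\varphi$ is bounded below, and this cube lies in $G_n$ for large $n$. Lemma 2 gives
$$|\hat\beta-\beta^*|^2+\|\hat g-g^*\|_{L^2(I)}^2\le C\tau^{-d-2}Q(\hat h).$$

Let $m$ be the largest integer with $C_0^{2m}\le\tau^{-\eta}$. Then $m\asymp\log n$, so $m!$ grows faster than every power of $n$, while $\|\hat h\|=O_p(n^{1/8})$. Put $N=\|\hat h\|_{\rm Lip}$. Applying Lemma 3 to each function $\hat g_l-g_l^*$, and then (A.4) and (A.6), we get
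$$N^2\le C\tau^{-d-2-\eta}Q(\hat h)+O_p(\tau^4)\le C\tau^{2-\eta}N+O_p(\tau^4).$$
Thus $N=O_p(\tau^{2-\eta})$. □

*Proof of Proposition 4.1.* Take $n=n_k$ and write $t=t_k$, so that $\tau=t$ and $\lambda=t^{20}$. Identify $u_k$ with $(0,u_k)\in\mathbb H$. The form of $K$ gives $\|u_k\|\le t^{-7}$ and
$$\hat g-g^*=a(1-w)+\sum_jb_ju_j$$
for some random coefficients. Put $\Delta=\int|\hat g-g^*|\,d\rho$. Every $u_j$ vanishes on $[1/4,3/4]$, so $|a|\le C\Delta$. The $u_j$ have disjoint supports and $\int u_k\nu\ge ct^{-3}\int\chi_k^2\ge c$, so also $|b_k|\le C\Delta$.

Define
$$\kappa=Pe^{-|z-z'|^2/t^2}\asymp t^6,\qquad M_j(w)=\int_0^1e^{-(w-w')^2/t^2}(w-w')^j\nu(w')\,dw'.$$
Let $Q(\cdot,\cdot)$ be the bilinear form associated with $Q$. Here $r=(w-w')^2$, and terms linear in $z-z'$ vanish by symmetry. Consequently,
$$Q(u_k)=\kappa\int u_k^2M_2\nu,\qquad Q(\hat h,u_k)=a\kappa\int(1-w)u_kM_2\nu+b_kQ(u_k),\qquad L(u_k)=\kappa\int u_kM_3\nu.$$
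We estimate these three integrals on the two parts of the support of $u_k$.

The support of $\chi_k$ has length $2t^3$ and probability $O(t^6)$. On it, $M_2$ and $M_3$ are $O(t^{12})$, as we see by splitting the range of $w'$:

- The support of $\chi_k$ itself contributes $O(t^6\cdot t^6)$.
- The rest of $[0,\sqrt t]$ meets only the bumps $\chi_j$ with $j>k$, and has probability $O(t^{24}+e^{-1/\sqrt t})$.
- For $w'>\sqrt t$, the exponential weight is at most $e^{-1/(4t)}$.

This part therefore contributes $O(t^6)$, $O(t^{12})$ and $O(t^{12})$ to the three integrals, respectively.

The support of $\psi_k$ has length $2t$. On it, $u_k\le t$, $1-w\le3t$ and $M_2=O(t^3)$, so it contributes $O(t^6)$ to each of the first two integrals. In the third, substitute $w=1-t\xi$ and $w'=1-t\xi'$. By dominated convergence, its contribution divided by $t^6$ tends to
$$\nu(1)^2\int_1^3T(\xi-2)\int_0^\infty(\xi'-\xi)^3e^{-(\xi'-\xi)^2}\,d\xi'\,d\xi=\frac{\nu(1)^2}2\int_1^3T(\xi-2)(1+\xi^2)e^{-\xi^2}\,d\xi>0.$$
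Altogether, for large $k$,
$$Q(u_k)\le Ct^{12},\qquad|Q(\hat h,u_k)|\le C\Delta t^{12},\qquad L(u_k)\ge ct^{12}.$$

Fix $\gamma>0$ and apply Lemma 1 with $\theta_n=\hat\theta+\gamma u_k$. The penalty increases by at most $\gamma\lambda\pi_d\|u_k\|=O_p(t^{13})$, and $n^{-1/4}=t^{40}$. By (A.1),
$$0\le\gamma^2Q(u_k)+2\gamma Q(\hat h,u_k)-2\gamma L(u_k)+O_p(t^{13}).$$
Dividing by $\gamma t^{12}$ gives $2c\le C\gamma+2C\Delta+o_p(1)$. With $\gamma=c/C$, we obtain $\Delta\ge c/(2C)-o_p(1)$. □

*A remark on Assumption A1.* Even without the boundary bound, Lebesgue's differentiation theorem and A2 show that $\rho$-almost every $x$ belongs to $G_n$ for all large $n$. Thus $\rho(G_n)\to1$, which suffices for the rate of $\hat\beta$ and for Theorem 3.2. The results for regular designs do not use the bound either. Theorem 3.3 uses it only to find an interior point of $\mathcal X$ where $\varphi>0$. □
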